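# Globally Convergent Distributed Control for Optimal Sensor Placement in 2D and 3D

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper presents a memoryless distributed control law that steers sensors of arbitrary and mixed types to an optimal placement in 2D and 3D. The sensors have independent noises, keep fixed distances to the target, and can be rotated freely about it. A network of $n$ sensors interacts through at most $2n+2$ groups of at most three sensors, chosen from the noise levels alone. Every equilibrium is optimal. From every initial placement, the optimality gap of every convex orthogonally invariant function of the Fisher information matrix decays at least as fast as $e^{-t}$, whatever the size of the network. On a null set of initial placements, the trajectory starts with unbounded speed and need not be unique. We show that this guarantee cannot be met with bounded speeds in general, nor in 3D with central pairwise interactions. Speed limits and moving targets are also analyzed.

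## I. Introduction

The accuracy with which a network can localize a target depends on where its sensors stand. For mobile sensors this raises two questions: which placements are optimal, and how the sensors can reach one without a coordinator. This paper concerns the second question.

The first is usually posed in terms of the Fisher information matrix (FIM). It was answered for the basic planar models in [2]–[4]. Zhao, Chen and Lee [1] treated 2D and 3D networks consisting of a single type of sensor: bearing-only, range-only, or received-signal-strength (RSS). They identified the optimal placements with the minimizers of the frame potential [5]. Mixed networks have been analyzed in the plane [6], [7], and numerical design methods are given in [8].

Much less is known about the second question. Martínez and Bullo [2] spread identical range sensors around a planar target using only angular neighbors. The gradient law of [1] (see also [9]) covers 3D and unequal weights. However, each sensor needs the bearings of all the others, and the law has non-optimal equilibria. Reference [1] ends by asking for laws that are distributed or globally stable.

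The centralized frame-potential flow is now known to converge from generic initial points for unit-norm frames and fusion frames, provided tight ones exist [10], [11]. There are also two general ways to decentralize. One can run a consensus estimator at every node [12], which adds internal states and makes the speed depend on the connectivity of the graph. Alternatively, one can compute an optimal placement and stabilize it as a formation, which leaves the FIM uncontrolled during the motion.

We obtain a law that is both distributed and global, with no internal states and no prescribed formation. Consider $n\ge2$ sensors with independent noises and arbitrary individual FIMs, each free to rotate about the target at a fixed distance. Our main result, Theorem V.3 together with Theorem IV.4, gives a static feedback with the following properties.

1. The sensors interact in at most $2n+2$ groups of at most three. No common reference frame is needed.
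2. Every equilibrium minimizes all convex orthogonally invariant criteria $f$ simultaneously. These include the A-, D- and E-criteria and the criterion of [1].
3. A trajectory starts from every placement, and every trajectory converges to an optimal placement. For each criterion with finite optimal value $f^*$,
$$f(F(t))-f^*\le e^{-t}\big(f(F(0))-f^*\big).$$

In particular, the A-, D- and E-efficiencies are at least $1-e^{-t}$ at time $t$, for any number of sensors and any starting point. The irregular cases, in which some sensors dominate and the FIM cannot be isotropic, are included.

Two restrictions apply. First, the groups are designed from the noise levels, so the communication graph is not arbitrary. For enough sensors of comparable weights, the groups can be kept within a number of hops independent of $n$ in any connected graph (Proposition VI.1). Second, the law is singular on a null set. Trajectories leave this set at once, possibly in more than one way. Unbounded speeds are in general unavoidable for a guarantee of this kind (Proposition VI.3).

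The idea is to abandon the frame potential and climb a weighted sum of logarithms of determinants and inner products. With suitable gains, the resulting nonlinear motion makes the FIM obey $\dot F=-F+(\text{a matrix at least as good as the optimum})$.

The mechanism comes from invariant theory: the logarithmic derivative of an invariant polynomial along a linear deformation is a moment map [14], [15]. Logarithmic pair potentials were used for balancing formations in [13]. The optimal spectrum in Section IV serves as a tool. It is known for rank-one sensors [17], and in general it can be extracted from Horn's inequalities [16]. We derive it directly because the controller needs the accompanying groups.

Section II collects the results that we quote, and Section III states the problem. Section IV constructs the groups, and Section V proves global convergence. Section VI develops further properties of the law, and Section VII concludes.

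## II. Preliminaries to Majorization and Gradient Flows

Throughout, $d\in\{2,3\}$. For a symmetric matrix $X$, let $\lambda(X)$ be its vector of eigenvalues in non-increasing order. We write $\langle X,Y\rangle=\operatorname{tr}(XY)$, and $\|X\|$ and $\|X\|_2$ denote the Frobenius and spectral norms.

For non-increasing $x,y\in\mathbb R^d$, write $x\prec y$ if they have equal sums, $x_1\le y_1$, and $x_d\ge y_d$. Since $d\le3$, this is the usual majorization order. The set
$$\mathcal C(y)=\{X=X^T:\lambda(X)\prec y\}$$
is compact and convex, because $\lambda_1$ is convex and $\lambda_d$ is concave.

**Definition II.1 (Criterion).** A *criterion* is a convex function $f$ on the symmetric matrices, with values in $\mathbb R\cup\{+\infty\}$, such that $f(QXQ^T)=f(X)$ for every orthogonal $Q$. We write $f(y)$ for $f(\operatorname{diag}y)$.

Examples are $\operatorname{tr}F^{-1}$ and $-\log\det F$, both set to $+\infty$ unless $F$ is positive definite. Others are $-\lambda_d(F)$ and the objective $\|F-(\operatorname{tr}F/d)I\|^2$ of [1].

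If $x\prec y$, then $x$ is a convex combination of permutations of $y$ [18]. This gives the first lemma.

**Lemma II.2.** If $X\in\mathcal C(y)$, then $f(X)\le f(y)$ for every criterion $f$.

**Lemma II.3 (Łojasiewicz [19]).** Consider the gradient flow of a real-analytic function on an analytic Riemannian manifold. A solution that stays in a compact set has finite length and converges to a critical point.

Below, *definable* means definable in the real exponential field, which is o-minimal [21]. Functions built from rational functions, $\exp$ and $\log$ on semialgebraic sets are definable, and so are their derivatives. A definable function of one variable has one-sided limits, finite or infinite.

**Lemma II.4 (Kurdyka [20, Theorem 1]).** Let $\varphi$ be a positive, differentiable, definable function on a bounded open subset of $\mathbb R^N$. There exist $\rho>0$ and an increasing definable $C^1$ function $\chi$ on $(0,\rho)$, with $\chi(0^+)=0$, such that $\chi'(\varphi)\|\nabla\varphi\|\ge1$ wherever $\varphi<\rho$.

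## III. Problem Formulation

### A. Sensor Model and FIM

Consider $n\ge2$ sensors with independent noises. As in [1], a target estimate is given and the sensor-target distances are fixed. The FIM of sensor $i$ is
$$F_i=\sum_{j=1}^d\ell_{ij}e_{ij}e_{ij}^T,\qquad \ell_{i1}\ge\dots\ge\ell_{id}\ge0 .$$
The eigenvalues $\ell_{ij}$ are fixed. The frame $R_i=[e_{i1},\dots,e_{id}]\in SO(d)$ turns with the sensor when the sensor is rotated rigidly about the target. A *placement* is a point $R=(R_1,\dots,R_n)\in SO(d)^n$.

Give sensor $i$ the *axis* $a_i=e_{i1}$, with *weight* $\alpha_i=\ell_{i1}-\ell_{i2}$. In 3D, also give it the axis $b_i=e_{i3}$, with weight $\beta_i=\ell_{i2}-\ell_{i3}$. In 2D, set $\beta_i=0$. With $\ell=\sum_i\ell_{i2}$, the FIM of the network is
$$F=\sum_iF_i=\ell I+G,\qquad G=\sum_i\big(\alpha_ia_ia_i^T-\beta_ib_ib_i^T\big).\tag{1}$$
We assume that some weight is nonzero, and put
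$$A=\sum_i\alpha_i,\qquad B=\sum_i\beta_i,\qquad T=\operatorname{tr}G=A-B.$$

Table I lists the standard 3D cases, with the bearing $g_i$ and the coefficient $c_i$ of [1]. In the first two rows only the bearing matters. For a sensor in the last row, the roll about the line of sight must also be controllable.

**Table I.** Sensor types in 3D.

| Sensor type | $F_i$ | Relevant axes | $(\alpha_i,\beta_i)$ |
|---|---|---|---|
| Range-only or RSS | $c_i^2g_ig_i^T$ | $a_i=g_i$ | $(c_i^2,0)$ |
| Bearing-only | $c_i^2(I-g_ig_i^T)$ | $b_i=g_i$ | $(0,c_i^2)$ |
| Radar or camera with unequal accuracies | three distinct eigenvalues | $a_i$ and $b_i$ | both positive |

### B. Motion Model and Control Objective

For $m=(i,j,k)$ with $j<k$, let $\partial_m$ be the derivative along the rotation $\dot e_{ij}=e_{ik}$, $\dot e_{ik}=-e_{ij}$ of sensor $i$. The control inputs are the rates $\omega_m$ of these rotations. Put
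$$\gamma_m=\ell_{ij}-\ell_{ik},\qquad E_m=e_{ij}e_{ik}^T+e_{ik}e_{ij}^T,\qquad \Gamma=\sum_m\gamma_m .$$
Then $\|E_m\|_2=1$ and $A+B\le\Gamma\le2\operatorname{tr}F$. Differentiating $F_i$ gives
$$\dot F=\dot G=\sum_m\gamma_m\omega_mE_m .\tag{2}$$

A placement is called *optimal* if it minimizes $f(F)$ for all criteria $f$ at once. The existence of such a placement will follow from the solution of our problem.

**Problem III.1.** Find a static feedback, using few communication links, that drives the sensors from every initial placement to an optimal one.

## IV. Optimal Spectrum and Sensor Groupings

### A. Optimal Spectrum

In 2D, define
$$\mu_1=\max\{A/2,\ \max_i\alpha_i\},\qquad \mu_2=A-\mu_1 .\tag{3}$$
In 3D, put
$$M_a=\max_{i\ne j}\max\{\alpha_i+\beta_i,\ \alpha_i+\alpha_j\},\qquad M_b=\max_{i\ne j}\max\{\alpha_i+\beta_i,\ \beta_i+\beta_j\}.$$
Let $U=M_b-B$ and $L=A-M_a$, and define
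$$\mu_1=\max\Big\{U,\frac{T-L}2,\frac T3\Big\},\quad \mu_3=\min\Big\{L,\frac{T-U}2,\frac T3\Big\},\quad \mu_2=T-\mu_1-\mu_3 .\tag{4}$$
In both dimensions, let $\lambda^*$ have entries $\lambda_j^*=\ell+\mu_j$.

**Lemma IV.1.** The vector $\mu$ is non-increasing, and $\mu\prec\lambda(G)$ for every placement. In 3D, $\mu_1>\mu_2$ implies $\mu_1=U$, and $\mu_2>\mu_3$ implies $\mu_3=L$.

*Proof.* In 2D, the claim follows from $\lambda_1(G)\ge a_i^TGa_i\ge\alpha_i$ and $\operatorname{tr}G=A$.

In 3D, we have $a_i^TGa_i\ge\alpha_i+\beta_i-B$. A unit vector $v$ orthogonal to $b_i$ and $b_j$, with $i\ne j$, satisfies $v^TGv\ge\beta_i+\beta_j-B$. Hence $\lambda_1(G)\ge U$. Replacing $G$ by $-G$ exchanges the two kinds of axes and gives $\lambda_3(G)\le L$.

Thus $\lambda(G)$ lies in the closed set $\mathcal P$ of non-increasing triples $x$ with sum $T$, $x_1\ge U$ and $x_3\le L$. Every $x\in\mathcal P$ has $x_1\ge T/3$ and $2x_1\ge x_1+x_2\ge T-L$, so $x_1\ge\mu_1$. Similarly, $x_3\le\mu_3$.

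Now let $x$ be a point of $\mathcal P$ of least norm. If $x_1>x_2$, then $x_1=U$, since otherwise a small transfer from $x_1$ to $x_2$ would reduce the norm within $\mathcal P$. Likewise, $x_2>x_3$ implies $x_3=L$. Therefore $x_1$ is one of $U$, $(T-L)/2$ and $T/3$, which forces $x_1=\mu_1$. In the same way $x_3=\mu_3$, so $x=\mu$. ∎

By Lemma II.2, any placement with $\lambda(F)=\lambda^*$ is optimal. Following [1], we call the sensors *regular* if all entries of $\mu$ are equal. This means
$$\max_i\alpha_i\le\frac A2\ \text{ in 2D},\qquad M_a\le\frac{2A+B}3\ \text{ and }\ M_b\le\frac{A+2B}3\ \text{ in 3D}.\tag{5}$$
For a single sensor type of [1], condition (5) is the fundamental inequality of [5].

### B. Groupings

A *group* $S$ is a set of axes belonging to distinct sensors, of one of the three kinds in Table II. The last two kinds occur only in 3D. We write $\Pi_S$ for the orthogonal projection onto the span of the axes of $S$, and $\operatorname{vol}(S)$ for the volume of the parallelepiped that they span.

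**Table II.** The three kinds of groups. The vector $\nu_S$ equals $\lambda(H_S)$ when $D_S>0$.

| Group $S$ | $D_S$ | $H_S$ | $\nu_S$ |
|---|---|---|---|
| $k$ axes $a_i$, $1\le k\le d$ | $\operatorname{vol}(S)$ | $\Pi_S$ | $k$ ones, then zeros |
| $k$ axes $b_i$, $1\le k\le 3$ | $\operatorname{vol}(S)$ | $-\Pi_S$ | zeros, then $k$ minus ones |
| $\{a_i,b_j\}$, $i\ne j$ | $\lvert a_i^Tb_j\rvert$ | $0$ | $0$ |

A group is *full* if all entries of $\nu_S$ are equal.

**Definition IV.2 (Grouping).** A *grouping* is a collection of groups with gains $p_S>0$ such that
$$\sum_{S\ni a_i}p_S=\alpha_i,\qquad \sum_{S\ni b_i}p_S=\beta_i\qquad\text{for all }i .\tag{6}$$
Its *spectrum* is $\nu=\sum_Sp_S\nu_S$. The grouping is *optimal* if $\nu=\mu$.

By (6), the entries of $\nu$ sum to $T$. A grouping does not depend on the placement.

We use the *wrap-around rule* of [22]. Suppose that $0\le y_i\le x$ and $\sum_iy_i=kx$. Tile $[0,kx)$ by half-open intervals of lengths $y_i$. For each $s\in[0,x)$, the points $s,s+x,\dots,s+(k-1)x$ fall in $k$ different intervals. Give each $k$-set of indices the measure of those $s$ that produce it. The gains of the sets containing $i$ then sum to $y_i$.

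**Lemma IV.3.** Regular sensors have a grouping that consists of full groups.

*Proof.* In 2D, apply the wrap-around rule with $k=2$ and $y_i=\alpha_i$.

In 3D, we may assume $A\ge B$ by symmetry. Put $x=(A-B)/3$, so that (5) reads $M_b\le B+x$ and $M_a\le B+2x$. We look for numbers $u_i$ with
$$\max\{\alpha_i-x,0\}\le u_i\le\min\{\alpha_i,B-\beta_i\},\qquad \sum_iu_i=B .\tag{7}$$
Each interval is nonempty because $\alpha_i+\beta_i\le B+x$.

The lower endpoints sum to at most $B$. If at most one is positive, this follows from the upper endpoint. If exactly two are positive, it follows from $\alpha_i+\alpha_j\le B+2x$. If three or more are positive, their sum is at most $A-3x=B$.

The upper endpoints sum to at least $B$. If all of them equal $\alpha_i$, their sum is $A\ge B$. If only the $i$th is smaller than $\alpha_i$, their sum is $A+B-\alpha_i-\beta_i\ge B$, because $\alpha_i+\beta_i\le B+x\le A$. If this happens for two indices $i\ne j$, those two terms alone give $2B-\beta_i-\beta_j\ge B$.

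Hence (7) has a solution. By the supply-demand theorem [23], there is a nonnegative matrix $(p_{ij})$ with zero diagonal, row sums $u_i$ and column sums $\beta_j$. Indeed, a single row can be served because $u_i\le B-\beta_i$, and any two rows together reach all columns. Use $p_{ij}$ as the gain of $\{a_i,b_j\}$.

The remaining weights $\alpha_i-u_i$ lie in $[0,x]$ and sum to $3x$. The wrap-around rule distributes them over triples. ∎

**Theorem IV.4 (Optimal grouping).** Any $n\ge2$ sensors have an optimal grouping with at most $2n+2$ groups.

*Proof.* Lemma IV.3 settles existence in the regular 2D case. If instead $\alpha_1>A/2$, say, give $\{a_1,a_j\}$ the gain $\alpha_j$ for each $j\ne1$, and give $\{a_1\}$ the gain $2\alpha_1-A$. The spectrum is $(\alpha_1,A-\alpha_1)=\mu$.

In 3D, add a virtual sensor $0$ with
$$\alpha_0=\mu_2-\mu_3,\qquad \beta_0=\mu_1-\mu_2 .\tag{8}$$
We claim that the enlarged family is regular. Its two right-hand sides in (5) are $A-\mu_3$ and $B+\mu_1$. The inequalities that do not involve sensor $0$ therefore reduce to $\mu_3\le L$ and $\mu_1\ge U$, which hold by (4). The others are
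$$\mu_1\le A,\qquad \mu_3\ge-B,\qquad \beta_j-B\le\mu_2\le A-\alpha_j\quad(1\le j\le n).$$
The first two follow from Lemma IV.1 and $-BI\preceq G\preceq AI$. By symmetry, it remains to prove $\mu_2\le A-\alpha_j$.

If $\mu_2=\mu_3$, then $\mu_2\le L\le A-\alpha_j$. Otherwise $\mu_3=L$ by Lemma IV.1, and
$$\mu_2\le T-U-L=M_a-M_b .$$
If $M_a=\alpha_i+\beta_i$ for some $i$, the right-hand side is nonpositive. If $M_a=\alpha_i+\alpha_k$ with $i\ne k$, then $M_b\ge\max\{\alpha_i,\alpha_k\}$. In that case the right-hand side is at most $\min\{\alpha_i,\alpha_k\}\le A-\alpha_j$. This proves the claim.

Group the enlarged family into full groups by Lemma IV.3, and then delete the axes $a_0$ and $b_0$. No group contains both. By Table II, deleting $a_0$ from a full group lowers the third entry of $\nu_S$ by one, and deleting $b_0$ raises the first entry by one. We obtain a grouping of the real sensors with spectrum $(c+\beta_0,c,c-\alpha_0)$ for some $c$. This vector has the same sum and the same consecutive differences as $\mu$, so it equals $\mu$.

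Finally, a grouping is optimal exactly when it satisfies (6), $\nu_1=\mu_1$ and $\nu_d=\mu_d$. These are at most $2n+2$ linear equations in nonnegative gains. A basic solution has at most $2n+2$ positive gains. ∎

The construction is summarized below.

> **Algorithm 1. Construction of an optimal grouping in 3D.**
> 1. Compute $\mu$ from (4), and add the virtual sensor (8).
> 2. For the enlarged family, exchange the roles of the two kinds of axes if $A<B$, and solve (7).
> 3. Form the mixed pairs, and then form the triples by the wrap-around rule.
> 4. Delete the virtual axes and, if necessary, pass to a basic solution.

**Example IV.5.** In 3D, let sensors 1 and 2 be range-only with $c_1^2=c_2^2=1$. Let sensors 3 and 4 be bearing-only with $c_3^2=5$ and $c_4^2=2$. Then $T=-5$, $U=0$ and $L=-3$, so $\mu=(0,-2,-3)$ and $\lambda^*=(7,5,4)$. An optimal grouping consists of $\{a_1,b_3\}$, $\{a_2,b_3\}$, $\{b_3,b_4\}$ and $\{b_3\}$, with gains $1$, $1$, $2$ and $1$.

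## V. Distributed Control and Global Convergence

### A. The Control Law

Fix a grouping, and define
$$\Psi(R)=\sum_Sp_S\log D_S,\qquad \mathcal D=\{R: D_S>0\text{ for all groups }S\text{ of the grouping}\}.$$
Each $D_S^2$ is a polynomial that does not vanish identically on $SO(d)^n$. Hence $\mathcal D$ is open and dense, and its complement has measure zero. On $\mathcal D$, the function $\Psi$ is analytic and nonpositive. Its superlevel sets are compact subsets of $\mathcal D$.

The control law is
$$\omega_m=\frac{\partial_m\Psi}{2\gamma_m}\quad\text{if }\gamma_m>0,\qquad \omega_m=0\quad\text{if }\gamma_m=0 .\tag{9}$$
When $\gamma_m=0$, the rotation $m$ moves no axis of positive weight, so $\partial_m\Psi=0$. Thus (9) is the gradient flow $\dot R=\nabla\Psi$ for the metric $\|\dot R\|^2=2\sum_m\gamma_m\omega_m^2$, with any zero coefficient replaced by one.

Each sensor uses only the axes of its group partners. Since $\Psi$ is invariant under common rotations, these axes may be expressed in the sensor's own frame. For the sensors of [1], the law reads
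$$\dot g_i=\frac1{2c_i^2}\,(I-g_ig_i^T)\,\frac{\partial\Psi}{\partial g_i}.$$

**Example V.1.** Arrange $n\ge3$ identical range-only sensors in 3D in any cyclic order. Give each consecutive triple one third of the common weight. Then (9) becomes
$$\dot g_i=\frac16\sum_{(j,k)}\frac{g_j\times g_k}{g_i^T(g_j\times g_k)}-\frac12g_i ,$$
where $(j,k)$ runs over $(i-2,i-1)$, $(i-1,i+1)$ and $(i+1,i+2)$. This rule involves neither $n$ nor the noise level. The same rule serves identical bearing-only or RSS sensors.

The next identity is the key step.

**Lemma V.2.** On $\mathcal D$, the matrix $H=\sum_Sp_SH_S$ lies in $\mathcal C(\nu)$, and
$$\frac12\sum_m(\partial_m\Psi)E_m=H-G .\tag{10}$$
Consequently, $\dot G=H-G$ under the law (9).

*Proof.* The inclusion follows from $\operatorname{tr}H=T$, the subadditivity of $\lambda_1$, and the superadditivity of $\lambda_d$.

To prove (10), fix a symmetric matrix $X$. Differentiate along the test motion whose rates are $\xi_m=e_{ij}^TXe_{ik}=\frac12\langle X,E_m\rangle$. Under this motion,
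$$a_i'=Xa_i-(a_i^TXa_i)a_i,\qquad b_i'=-Xb_i+(b_i^TXb_i)b_i .$$
If $S$ consists of $a$-axes, let $V$ be the matrix with these axes as columns. Then $D_S^2=\det(V^TV)$, and
$$(\log D_S)'=\operatorname{tr}\big((V^TV)^{-1}V^TV'\big)=\langle X,\Pi_S\rangle-\sum_{a_i\in S}a_i^TXa_i .$$
For a group of $b$-axes, the same formula holds with the opposite sign. For a mixed pair, the two terms $a_i^TXb_j$ cancel, leaving
$$(\log|a_i^Tb_j|)'=b_j^TXb_j-a_i^TXa_i .$$
In all three cases,
$$(\log D_S)'=\Big\langle X,\ H_S-\sum_{a_i\in S}a_ia_i^T+\sum_{b_i\in S}b_ib_i^T\Big\rangle .$$
Multiply by $p_S$ and sum. By (6), we get $\sum_m\xi_m\partial_m\Psi=\langle X,H-G\rangle$. Since $X$ is arbitrary, (10) follows. Substituting (9) into (2) gives the last statement. ∎

### B. Global Convergence

A *trajectory* is a continuous curve $R:[0,\infty)\to SO(d)^n$ that lies in $\mathcal D$ and satisfies (9) for all $t>0$. Its initial point need not lie in $\mathcal D$.

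**Theorem V.3 (Global convergence).** Consider $n\ge2$ sensors as in Section III, controlled by (9) with an optimal grouping.

(i) Every placement is the initial point of a trajectory. The trajectory is unique if the placement lies in $\mathcal D$.

(ii) Let $f$ be a criterion for which $f^*=f(\lambda^*)$ is finite. Along every trajectory, for all $0\le s\le t$,
$$0\le f(F(t))-f^*\le e^{-(t-s)}\big(f(F(s))-f^*\big).\tag{11}$$
If the sensors are regular, then $F(t)-\lambda_1^*I=e^{-t}\big(F(0)-\lambda_1^*I\big)$.

(iii) Every trajectory has finite length and converges to an equilibrium. Every equilibrium satisfies $\lambda(F)=\lambda^*$ and is therefore optimal.

(iv) If $R(0)\in\mathcal D$, put $\Delta=|\Psi(R(0))|/\Gamma$. Then
$$\int_0^\infty\sum_m\frac{\gamma_m}\Gamma\,\omega_m^2\,dt\le\frac\Delta2 .$$

*Proof.* *Step 1: initial points in $\mathcal D$.* Along a solution, $\dot\Psi=\|\dot R\|^2=2\sum_m\gamma_m\omega_m^2$. The solution therefore stays in a compact superlevel set of $\Psi$. It is unique and exists for all time. Integrating and using $\Psi\le0$ gives (iv). By Lemma II.3, the solution has finite length and converges to an equilibrium.

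*Step 2: uniform estimates near the singular set.* Let $\varphi=e^\Psi=\prod_SD_S^{p_S}$. This function is continuous on $SO(d)^n$ and vanishes exactly outside $\mathcal D$.

Cover $SO(d)^n$ by finitely many bounded Cayley charts, on each of which our metric is uniformly comparable to the Euclidean one. In each chart, $\varphi$ is definable on the part lying in $\mathcal D$. Apply Lemma II.4 in each chart, add the resulting functions, and multiply by a constant. This gives one pair $\rho,\chi$ such that $\chi'(\varphi)\|\nabla\varphi\|\ge1$ on $\{0<\varphi<\rho\}$.

The definable function $s\chi'(s)$ has a limit as $s\downarrow0$. The limit is zero because $\chi'$ is integrable near zero. After decreasing $\rho$, we may assume that $s\chi'(s)\le1$ on $(0,\rho)$.

Along a solution, $\|\nabla\varphi\|=\varphi\|\dot R\|$ and $\dot\varphi=\varphi\|\dot R\|^2$. Hence, while $\varphi<\rho$,
$$\|\dot R\|\ge\frac1{\varphi\chi'(\varphi)}\ge1,\qquad \frac d{dt}\chi(\varphi)=\varphi\chi'(\varphi)\|\dot R\|^2\ge\|\dot R\| .\tag{12}$$
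Fix $\eta\in(0,\rho)$. Since $\varphi$ is non-decreasing, the part of a solution on which $\varphi<\eta$ is an initial segment. By (12), both its length and its duration are at most $\chi(\eta)$.

On the compact set $\{\varphi\ge\eta\}$, the speed is bounded by a constant $C_\eta$. Thus every solution starting in $\mathcal D$ satisfies
$$\operatorname{dist}(R(s),R(t))\le\chi(\eta)+C_\eta|t-s|,\qquad \varphi(R(t))\ge\eta\quad\text{for }t>\chi(\eta).\tag{13}$$

*Step 3: arbitrary initial points.* Given a placement $R^0$, choose points of $\mathcal D$ converging to it. Since $\chi(0^+)=0$, the first estimate in (13) makes the corresponding solutions equicontinuous. A subsequence converges, uniformly on bounded intervals, to a continuous curve starting at $R^0$.

By the second estimate, on each interval $[t_0,t_1]$ with $t_0>0$ these solutions stay in one compact subset of $\mathcal D$. We can therefore pass to the limit in the integral form of (9). The limit is a trajectory, which proves (i).

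For any trajectory starting outside $\mathcal D$, (12) bounds the length near $t=0$, and Step 1 applies from any positive time. This proves the first assertion of (iii).

*Step 4: optimality.* Lemma V.2 gives $\dot G=H-G$ for $t>0$, with $H(t)\in\mathcal C(\mu)$. Variation of constants gives
$$G(t)=e^{-(t-s)}G(s)+\big(1-e^{-(t-s)}\big)\bar H ,\tag{14}$$
where $\bar H$ is a weighted average of $H$ over $(s,t)$. This also holds for $s=0$, because $G$ is continuous and $H$ is bounded.

Since $\mathcal C(\mu)$ is compact and convex, it contains $\bar H$. Lemma II.2 gives $f(\ell I+\bar H)\le f^*$, and the convexity of $f$ yields the upper bound in (11). The lower bound follows from Lemmas IV.1 and II.2. In the regular case, $\mathcal C(\mu)$ consists of the single matrix $\mu_1I$, which proves the rest of (ii).

At an equilibrium, (10) gives $G=H$, so $\lambda(G)\prec\mu$. Lemma IV.1 gives the reverse relation. Hence $\lambda(G)=\mu$. ∎

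**Corollary V.4.** A placement is optimal if and only if $\lambda(F)=\lambda^*$. Moreover, let $\phi(F)$ be one of $(\det F)^{1/d}$, $1/\operatorname{tr}F^{-1}$ and $\lambda_d(F)$, each taken to be zero for singular $F$. Along every trajectory of Theorem V.3,
$$\phi(F(t))\ge(1-e^{-t})\max_R\phi(F).$$

*Proof.* By the theorem, $\lambda^*$ is attained. An optimal placement minimizes both $\lambda_1$ and $-\lambda_d$, so its spectrum is $\lambda^*$. For the second statement, each $\phi$ is concave and nonnegative on the positive semidefinite cone. Apply (11) to $-\phi$, extended by $+\infty$ outside the cone. ∎

**Example V.5.** Two identical sensors in 2D that subtend an angle $\theta$ obey $\dot\theta=\cot\theta$, so $\cos\theta(t)=e^{-t}\cos\theta(0)$. If they start on the same ray, the two trajectories are $\theta(t)=\pm\arccos e^{-t}$.

**Remark V.6.** The uniform rate does not come from gains that grow with the network. The quantity $\Delta$ in (iv) is at most the gain-weighted mean of $\log(1/D_S)$ at the initial placement, and has no other dependence on $n$.

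**Remark V.7.** Since (i) and (ii) hold from every placement, the network may switch among optimal groupings at any locally finite set of times without losing (11). No dwell time is required. An optimal placement need not be an equilibrium, but by (11) a trajectory never leaves the optimal set once it has entered it.

## VI. Analytical Properties of the Control Law

### A. Distributed Construction of the Gains

Algorithm 1 uses the weights of all the sensors. Often the gains can be found locally instead.

Let sensor $i$ lend a share $\theta_{ic}\ge0$ of its weights to node $c$, with $\sum_c\theta_{ic}=1$. Let each node form an optimal grouping of the weights $(\theta_{ic}\alpha_i,\theta_{ic}\beta_i)_i$ that it receives. Adding the gains gives a grouping of the whole network.

Suppose that the weights received by each node are regular. Then the whole network is regular, because (5) is a system of homogeneous linear inequalities. The combined spectrum has equal entries, so the combined grouping is optimal.

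**Proposition VI.1.** Let the sensors be the nodes of a connected undirected graph.

(i) Suppose that the numbers $s_i=\alpha_i+\beta_i$ are positive, $\max_is_i\le\kappa\min_is_i$, and $n\ge q=\lceil6\kappa\rceil$. Then there is an optimal grouping in which any two partners are at most $4q$ hops apart.

(ii) Suppose that the inequalities (5) are strict. Let $W$ be a symmetric stochastic matrix that is positive exactly on the edges and the diagonal. For all sufficiently large $k$, the shares $\theta_{ic}=(W^k)_{ic}$ give an optimal grouping in which partners are at most $2k$ hops apart.

*Proof.* (i) Choose a maximal set of centers at mutual distances of at least $2q-1$. Let each sensor lend all its weight to a nearest center, which is at most $2q-2$ hops away.

Each center receives all the sensors within $q-1$ hops of it. There are at least $q$ of these, because the graph is connected and $n\ge q$. Hence $2\max_is_i\le\frac13\sum_is_i$ within each cluster, which implies (5).

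(ii) Every entry of $nW^k$ tends to one. After scaling by $n$, the weights received by each node therefore converge to the original weights, and they eventually satisfy (5). ∎

In (ii), each node can test (5) on its own data, and no global parameter enters the gains.

### B. Speed Limits, Moving Targets and Prior Information

Define the *optimality error*
$$\varepsilon=\frac1\Gamma\max\{\lambda_1(F)-\lambda_1^*,\ \lambda_d^*-\lambda_d(F)\}.$$
It vanishes exactly at the optimal placements. It lies in $[0,1]$, since the entries of $\mu$ and of $\lambda(G)$ lie in $[-B,A]$.

**Proposition VI.2.** Fix an optimal grouping and an initial placement in $\mathcal D$. Let $\omega_m$ be given by (9). In each case below, the solution exists for all time.

(i) If the applied rates are $\omega_m/(1+|\omega_m|)$, then $\varepsilon(t)\to0$ and $\int_0^\infty\varepsilon^2dt\le\Delta$.

(ii) If the applied rates are $K\omega_m+\delta_m(t)$, where $K>0$ and the disturbances are measurable with $|\delta_m|\le\bar\delta$, then
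$$\varepsilon(t)\le e^{-Kt}\varepsilon(0)+\bar\delta/K .$$

(iii) If one sensor is held fixed and the others follow (9), then the placement converges to an optimal one.

*Proof.* (i) Since $H\in\mathcal C(\mu)$, identity (10) gives
$$\varepsilon\le\frac{\|G-H\|_2}\Gamma\le\sum_m\frac{\gamma_m}\Gamma|\omega_m| .$$
The function $s^2/(1+s)$ is convex and increasing for $s\ge0$. By Jensen's inequality,
$$\dot\Psi=2\sum_m\frac{\gamma_m\omega_m^2}{1+|\omega_m|}\ge\frac{2\Gamma\varepsilon^2}{1+\varepsilon}\ge\Gamma\varepsilon^2 .$$
This gives global existence and the integral bound. The rates are bounded, so $\varepsilon$ is Lipschitz in time and must tend to zero.

(ii) We have $\dot\Psi=2\sum_m\gamma_m(K\omega_m^2+\omega_m\delta_m)\ge-\Gamma\bar\delta^2/(2K)$, so the solution cannot leave $\mathcal D$ in finite time. By (2) and (10), $\dot G=K(H-G)+N$ with $\|N\|_2\le\Gamma\bar\delta$. Integrate as in (14), and apply the convex functions $\lambda_1$ and $-\lambda_d$.

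(iii) The motion is the gradient flow of $\Psi$ in the remaining variables. As in Step 1, it converges to a point where the derivatives in those variables vanish. Since $\Psi$ is invariant under common rotations, the derivatives for the fixed sensor vanish there too. The limit is an equilibrium of (9), and so it is optimal. ∎

Part (ii) covers a target with unknown velocity, provided the sensors maintain their distances. If its speed is at most $v$ and the distances are at least $r$, the lines of sight turn at a rate of at most $v/r$. Part (iii) covers a Gaussian prior, whose information matrix acts as a sensor that cannot move.

### C. Necessity of Singularities and of Triples

**Proposition VI.3.**

(i) Suppose that the aligned placement $R_1=\dots=R_n=I$ is not optimal. Then no motion with bounded speed starting there satisfies (11) for $f(F)=\|F\|^2$.

(ii) Consider $n\ge3$ range-only sensors in 3D and a central pairwise law
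$$\dot g_i=\sum_{j\ne i}\psi_{ij}(g_i^Tg_j)(I-g_ig_i^T)g_j ,$$
where each $\psi_{ij}$ is continuous outside a finite set. Then (11) fails for $f=-\lambda_3$ on a nonempty open set of initial placements.

*Proof.* (i) At the aligned placement $F$ is diagonal, so $\partial_m\|F\|^2=2\gamma_m\langle F,E_m\rangle=0$ for all $m$. A motion with bounded speed therefore changes $\|F\|^2$ by only $O(t^2)$. The initial gap is positive by strict convexity, so (11) requires a decrease of order $t$.

(ii) Choose a coplanar placement, with unit normal $v$, at which all products $g_i^Tg_j$ avoid the exceptional sets. Near it, $|\psi_{ij}|\le C$ for some $C$. Solutions starting sufficiently close remain in this neighborhood for a fixed time $t_0>0$, during which
$$|v^T\dot g_i|\le2nC\max_j|v^Tg_j| .$$
By Gronwall's inequality, $v^TF(t_0)v\to0$ as the initial placement approaches the coplanar one. But (11) would give $\lambda_3(F(t_0))\ge(1-e^{-t_0})\lambda_3^*$, and $\lambda_3^*>0$ because $n\ge3$. ∎

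## VII. Conclusions

We have constructed a memoryless law under which sensors of arbitrary types reach an optimal placement in 2D and 3D from every initial placement. It uses a linear number of links and groups of at most three sensors. All convex orthogonally invariant criteria improve at a common exponential rate that does not depend on the network. This answers the question on distributed and globally stable control raised in [1].

The analysis assumes independent noises, fixed distances and unconstrained rotations. It does not cover time-difference-of-arrival measurements with a shared reference, or collision avoidance. We do not know whether a memoryless law with the same guarantee exists when each sensor may use only its immediate neighbors in an arbitrary prescribed connected graph.

## References

[1] S. Zhao, B. M. Chen, and T. H. Lee, "Optimal sensor placement for target localization and tracking in 2D and 3D," arXiv:1210.7397, 2012.

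[2] S. Martínez and F. Bullo, "Optimal sensor placement and motion coordination for target tracking," *Automatica*, vol. 42, 2006.

[3] K. Doğançay and H. Hmam, "Optimal angular sensor separation for AOA localization," *Signal Processing*, vol. 88, 2008.

[4] A. N. Bishop, B. Fidan, B. D. O. Anderson, K. Doğançay, and P. N. Pathirana, "Optimality analysis of sensor-target localization geometries," *Automatica*, vol. 46, 2010.

[5] P. G. Casazza, M. Fickus, J. Kovačević, M. T. Leon, and J. C. Tremain, "A physical interpretation of tight frames," in *Harmonic Analysis and Applications*, Birkhäuser, 2006.

[6] W. Meng, L. Xie, and W. Xiao, "Optimality analysis of sensor-source geometries in heterogeneous sensor networks," *IEEE Trans. Wireless Commun.*, vol. 12, 2013.

[7] K. Tang, S. Xu, Y. Yang, H. Kong, and Y. Ma, "Optimal sensor placement using combinations of hybrid measurements for source localization," arXiv:2504.03769.

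[8] N. Sahu, L. Wu, P. Babu, B. Shankar, and B. Ottersten, "Optimal sensor placement for source localization: A unified ADMM approach," *IEEE Trans. Veh. Technol.*, vol. 71, 2022.

[9] S. Zhao, B. M. Chen, and T. H. Lee, "Optimal deployment of mobile sensors for target tracking in 2D and 3D spaces," *IEEE/CAA J. Automatica Sinica*, vol. 1, 2014.

[10] D. G. Mixon, T. Needham, C. Shonkwiler, and S. Villar, "Three proofs of the Benedetto–Fickus theorem," arXiv:2112.02916.

[11] T. Needham and C. Shonkwiler, "Fusion frame homotopy and tightening fusion frames by gradient descent," arXiv:2208.11045.

[12] P. Yang, R. A. Freeman, and K. M. Lynch, "Multi-agent coordination by decentralized estimation and control," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[13] J. M. Montenbruck, D. Zelazo, and F. Allgöwer, "Fekete points, formation control, and the balancing problem," arXiv:1606.08203.

[14] G. Kempf and L. Ness, "The length of vectors in representation spaces," in *Algebraic Geometry*, Lecture Notes in Math. 732, Springer, 1979.

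[15] V. Guillemin and S. Sternberg, "Geometric quantization and multiplicities of group representations," *Invent. Math.*, vol. 67, 1982.

[16] W. Fulton, "Eigenvalues, invariant factors, highest weights, and Schubert calculus," *Bull. Amer. Math. Soc.*, vol. 37, 2000.

[17] P. Massey and M. Ruiz, "Minimization of convex functionals over frame operators," *Adv. Comput. Math.*, vol. 32, 2010.

[18] A. W. Marshall, I. Olkin, and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed., Springer, 2011.

[19] S. Łojasiewicz, "Sur les trajectoires du gradient d'une fonction analytique," *Seminari di Geometria 1982–1983*, Università di Bologna, 1984.

[20] K. Kurdyka, "On gradients of functions definable in o-minimal structures," *Ann. Inst. Fourier*, vol. 48, 1998.

[21] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, vol. 9, 1996.

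[22] R. McNaughton, "Scheduling with deadlines and loss functions," *Management Science*, vol. 6, 1959.

[23] D. Gale, "A theorem on flows in networks," *Pacific J. Math.*, vol. 7, 1957.
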